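\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\tp}{^{\rm T}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\bH}{\mathbf H}

\title{Maximin allocation in multi-arm cluster randomized trials:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the characterization, due to Wani and Singh
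(2026), of maximin power designs for multi-arm cluster randomized trials. The
characterization has four versions, according to whether the response is
continuous or binary and whether the cluster sizes are fixed or optimized. One
argument proves all four. The maximin design is the Neyman allocation for
comparing a suitably randomized pair of arms, so every other design compares
some pair too imprecisely. An algebraic identity then yields the least
favorable configurations, and one gradient yields the least favorable
distributions. The argument also shows that the design is unique and that the
known list of least favorable distributions is complete.
\end{abstract}

\section{Introduction}

In a cluster randomized trial (CRT), treatments are assigned to whole groups of
individuals. How much a cluster reveals about its treatment depends on its size
and on the intracluster correlation (ICC). When these differ between arms, an
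equal division of the clusters can waste power.

For two arms, \citet{Copas2021} obtained power-optimal numbers and sizes of
clusters, and \citet{Wu2017} studied maximin designs for binary outcomes. For
several independent groups with unequal variances, \citet{Baldi2021} found the
allocation that maximizes the power of the test of homogeneity at given means.
Designs that maximize the worst-case power were studied by
\citet{Singh2019,Singh2020} and \citet{Singh2025}; the last two papers treat the
problem as a game between the experimenter and nature.

\citet{Wani2026} solved the maximin problem for multi-arm CRTs with arm-specific
cluster sizes and ICCs. Their main result, stated as their Theorems 3.3, 3.5,
4.3 and 4.5, gives the maximin design together with the least favorable
configurations (LFCs) of the means and the least favorable distributions (LFDs).
Their proof, the only one we know of, verifies a saddle point of the game in
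four settings with two cases each. It rests on a Lagrange multiplier calculation
for continuous responses and on an analysis of interior and boundary minima for
binary responses.

The proof given here averages the \emph{variance of a pairwise difference}
instead of the noncentrality parameter. Draw a pair of arms at random, with
suitable inclusion probabilities. The expected variance of the difference
between the two arms is a weighted sum of reciprocal sample sizes, and the
proposed design is its unique minimizer by the Cauchy--Schwarz inequality. Under
any other design, therefore, some pair has a larger variance, and separating the
means of that pair gives a smaller power. This reasoning involves no saddle
point, and it is the same in all four settings and in both cases.

Several ingredients are borrowed. The formulas to be proved, including the
matrix $\bH$ and the scalar equation below, are those of \citet{Wani2026}. The
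least squares form of the criterion, its reduction to two arms and the use of
monotonicity for the scalar equation also occur in their proofs, as does a
different application of the Cauchy--Schwarz inequality. The allocation
principle is that of \citet{Neyman1934}. The random pair is a systematic sample
in the sense of \citet{Madow1949}, and has the distribution written down in
Algorithm~1 of \citet{Wani2026}. Perron eigenvectors were used earlier to
equalize precision in two-stage surveys by \citet{Niemiro2001} and
\citet{Wesolowski2015}. No result of these papers is assumed below.

Section~2 puts the four problems into one form, and Section~3 states its
solution. Sections~4 and~5 read off the results for continuous and binary
responses, and Section~6 compares the two proofs. All proofs are in the
Appendix.

\section{Model formulation and design criterion}

\subsection{Model}

There are $m$ clusters and $K+1\ge2$ arms, indexed by $\cS=\{0,\dots,K\}$. Arm
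$\ell$ receives a proportion $\pi_\ell$ of the clusters, each of size $n_\ell$
and with positive definite correlation matrix $\mathbf R_\ell$. Put
$r_\ell=\mathbf 1\tp\mathbf R_\ell^{-1}\mathbf 1>0$. A response in this arm has
mean $\theta_\ell$ and variance $\gamma_\ell$, where $\gamma_\ell=\sigma^2$ for
continuous responses and $\gamma_\ell=\theta_\ell(1-\theta_\ell)$ for binary
responses. The asymptotic power of the quasi-score test \citep{Liu1997} of
$\theta_0=\dots=\theta_K$ increases with the noncentrality parameter (NCP)
\begin{equation}\label{ncp}
\phi=m\min_{c\in\mathbb R}\sum_{\ell\in\cS}
\frac{\pi_\ell r_\ell}{\gamma_\ell}(\theta_\ell-c)^2 .
\end{equation}
The minimum is attained at the weighted mean of the $\theta_\ell$. Substituting
it gives the expressions of \citet{Wani2026}, and we take \eqref{ncp} as the
definition of the criterion.

\subsection{Design criteria}

With \emph{fixed cluster sizes}, a design is a probability vector $\bs\pi$. Under
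\emph{joint optimization}, it is a pair $(\bs\pi,\bs n)$ of positive real vectors
with $\sum_\ell\pi_\ell=1$ and $\sum_\ell\pi_\ell n_\ell=\eta$, for a given
average size $\eta$. In the second setting the correlation is exchangeable with
ICCs $\rho_\ell\in(0,1)$, so that $r_\ell^{-1}=\rho_\ell+(1-\rho_\ell)/n_\ell$.
The set of alternatives $\Delta_\delta$ consists of all $\bs\theta$ with
$\max_{i,j}|\theta_i-\theta_j|\ge\delta$, where $\delta>0$. For binary responses
we also require $\delta<1$ and $\bs\theta\in(0,1)^{K+1}$.

\begin{definition}
A maximin (MM) design maximizes $\inf_{\bs\theta\in\Delta_\delta}\phi$. An LFC is
a vector $\bs\theta$ that attains this infimum at the MM-design. An LFD is a
probability distribution on the LFCs under which the MM-design maximizes the
expected NCP.
\end{definition}

If $\pi_\ell=0$, then $\phi=0$ at an alternative in which only arm $\ell$
differs from the rest. Moreover, $\phi$ is continuous in $\bs\pi$. Both
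maximizations in the definition may therefore be restricted to positive
$\bs\pi$.

\subsection{A common form}

Write a design as a list $\xi=(\bs p_1,\dots,\bs p_d)$ of positive probability
vectors on $\cS$, and define constants $a_{k\ell}>0$, as follows:
\begin{align*}
\text{fixed sizes }(d=1):&\quad p_{1\ell}=\pi_\ell,
 && a_{1\ell}^2=r_\ell^{-1};\\
\text{joint optimization }(d=2):&\quad p_{1\ell}=\pi_\ell,\quad
 p_{2\ell}=\pi_\ell n_\ell/\eta,
 && a_{1\ell}^2=\rho_\ell,\quad a_{2\ell}^2=(1-\rho_\ell)/\eta .
\end{align*}
Every such list corresponds to exactly one design, and $1/(\pi_\ell r_\ell)$
equals
\begin{equation}\label{x}
x_\ell=\sum_{k=1}^d\frac{a_{k\ell}^2}{p_{k\ell}} .
\end{equation}
Next rescale the means, and define constants $\kappa$ and $C$:
\begin{align*}
\text{continuous responses}:&\quad\theta_\ell=\delta y_\ell,
 &&\kappa=0, &&C=m\delta^2/\sigma^2;\\
\text{binary responses}:&\quad\theta_\ell=\tfrac12+\delta y_\ell,
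 &&\kappa=4\delta^2, &&C=4m\delta^2 .
\end{align*}
With $g(y)=1-\kappa y^2$, the NCP becomes $\phi=Cf(\xi,\bs y)$, where
\begin{equation}\label{f}
f(\xi,\bs y)=\min_{c}\sum_{\ell\in\cS}\frac{(y_\ell-c)^2}{x_\ell\,g(y_\ell)},
\end{equation}
and the alternatives become
$\Delta=\{\bs y:\ \max_{i,j}|y_i-y_j|\ge1,\ g(y_\ell)>0\text{ for all }\ell\}$.
We solve this problem for any $d\ge1$, any positive vectors
$\bs a_1,\dots,\bs a_d$ and any $\kappa\in[0,4)$.

\section{Maximin designs}

Perron's theorem says that the spectral radius of a square matrix with positive
entries is a simple eigenvalue with a positive eigenvector
\citep[Section 8.2]{Horn2013}. Let $\Lambda$ and $\bs e$ be this eigenvalue and
the positive unit eigenvector of
\[
\bH=(h_{\ell j})=\sum_{k=1}^d\bs a_k\bs a_k\tp .
\]
For an arm $s$, let $\bH_{ss}$ be $\bH$ without row and column $s$, let
$\Lambda_s$ be the spectral radius of $\bH_{ss}$, and let
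$\bs h_s=(h_{js})_{j\ne s}$. For $z>\Lambda_s$ put
\[
\bs t(z)=(z\mathbf I-\bH_{ss})^{-1}\bs h_s,\qquad
\tau(z)=h_{ss}+\bs h_s\tp\bs t(z),\qquad
u(z)=\frac{z}{z+\tau(z)} .
\]

\begin{theorem}\label{main}
Define numbers $z,\tau$, vectors $\bs v,\bs\alpha$ and a set $\cE$ of pairs of
arms as follows.

\smallskip\noindent\textbf{Case 1.} If $e_\ell^2\le1/2$ for every $\ell$, put
\[
\tau=z=\Lambda,\qquad \bs v=\bs e,\qquad \alpha_\ell=2e_\ell^2,\qquad
\cE=\{(i,j):i<j\}.
\]
\textbf{Case 2.} If $e_s^2>1/2$ for some $s$, the equation
\begin{equation}\label{root}
\|\bs t(z)\|^2\,g\bigl(u(z)\bigr)=g\bigl(1-u(z)\bigr)
\end{equation}
has exactly one root $z$ in $(\Lambda_s,\Lambda)$. Put $\tau=\tau(z)$,
$\cE=\{(s,j):j\ne s\}$ and
\[
v_s=\alpha_s=1,\qquad v_j=t_j(z),\qquad \alpha_j=v_j^2/\|\bs t(z)\|^2
\quad(j\ne s).
\]
In either case let $u=z/(\tau+z)$ and $T=\tau+z-\kappa\tau z/(\tau+z)$.
\begin{enumerate}
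\item[(i)] The unique MM-design $\xi^*$ is given by
$p^*_{k\ell}=a_{k\ell}v_\ell/(\bs a_k\tp\bs v)$, and
$\min_{\bs y\in\Delta}f(\xi^*,\bs y)=1/T$.
\item[(ii)] The LFCs are exactly the vectors $\pm\bs y^{(ij)}$, $(i,j)\in\cE$,
where
\[
y^{(ij)}_i=u,\qquad y^{(ij)}_j=u-1,\qquad
y^{(ij)}_\ell=(z-\tau)/T\quad(\ell\ne i,j).
\]
When $\kappa=0$, any constant may be added to all the coordinates.
\item[(iii)] LFDs exist. A distribution on the LFCs is an LFD if and only if,
for every $\ell$, the pair $(i,j)$ that it selects contains $\ell$ with
probability $\alpha_\ell$.
\end{enumerate}
\end{theorem}

In Case 2, the condition in (iii) says that the pair $(s,j)$ has probability
$\alpha_j$. In both cases the probability of a pair can be shared between the
two signs in any way. The next two corollaries express the design in the
original variables. From now on $R=\tau/z$, so that $R=1$ in Case 1.

\begin{corollary}\label{fixed}
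For fixed cluster sizes, let $A=\sum_\ell r_\ell^{-1}$ and
$A_\ell=A-r_\ell^{-1}$. Case 1 holds when $r_\ell^{-1}\le A_\ell$ for every
$\ell$, and then $\pi_\ell=r_\ell^{-1}/A$ and $\alpha_\ell=2r_\ell^{-1}/A$.
Case 2 holds when $r_s^{-1}>A_s$. Then $R$ is the only positive root of
\begin{equation}\label{rootfixed}
A_s(1+R)^2-r_s^{-1}(1+1/R)^2+\kappa(r_s^{-1}-A_s)=0,
\end{equation}
and
\[
\pi_s=\frac{r_s^{-1}}{r_s^{-1}+RA_s},\qquad
\pi_j=\frac{R\,r_j^{-1}}{r_s^{-1}+RA_s},\qquad
\alpha_j=\frac{r_j^{-1}}{A_s}\quad(j\ne s).
\]
\end{corollary}

\begin{corollary}\label{joint}
Under joint optimization,
$h_{\ell j}=\sqrt{\rho_\ell\rho_j}+\sqrt{(1-\rho_\ell)(1-\rho_j)}/\eta$, and in
both cases the MM-design is
\[
\pi_\ell=\frac{\sqrt{\rho_\ell}\,v_\ell}{\sum_j\sqrt{\rho_j}\,v_j},\qquad
n_\ell=\eta\,\frac{\sum_j\sqrt{\rho_j}\,v_j}{\sum_j\sqrt{1-\rho_j}\,v_j}
\sqrt{\frac{1-\rho_\ell}{\rho_\ell}} .
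\]
\end{corollary}

\section{Designs for continuous responses}

Here $\kappa=0$, and the NCP is unchanged by a common shift of the means. We
normalize each LFC so that its two extreme means are opposite.

\begin{corollary}\label{cont}
For continuous responses, the LFCs are, up to a common shift, the vectors
$\pm\bs\theta^{(ij)}$, $(i,j)\in\cE$, with
\[
\theta^{(ij)}_i=\frac\delta2,\qquad\theta^{(ij)}_j=-\frac\delta2,\qquad
\theta^{(ij)}_\ell=\frac\delta2\,\frac{1-R}{1+R}\quad(\ell\ne i,j).
\]
In Case 2, $z$ is the only root of $\|\bs t(z)\|=1$ in $(\Lambda_s,\infty)$, and
for fixed cluster sizes $R=\sqrt{r_s^{-1}/A_s}$.
\end{corollary}

Combined with Theorem~\ref{main}(iii) and Corollaries~\ref{fixed}
and~\ref{joint}, this gives Theorems 3.3 and 3.5 of \citet{Wani2026}.

\section{Designs for binary responses}

Here $\kappa=4\delta^2$. The variance depends on the mean, and this fixes the
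location of the LFCs.

\begin{corollary}\label{bin}
For binary responses, the LFCs are $\bs\theta^{(ij)}$ and
$\mathbf 1-\bs\theta^{(ij)}$, $(i,j)\in\cE$, with
\[
\theta^{(ij)}_i=\frac12+\frac{\delta}{1+R},\qquad
\theta^{(ij)}_j=\frac12-\frac{\delta R}{1+R},\qquad
\theta^{(ij)}_\ell=\frac12-\frac{\delta(R^2-1)}{(1+R)^2-4\delta^2R}
\quad(\ell\ne i,j).
\]
In Case 2, $z$ is the only root in $(\Lambda_s,\Lambda)$ of
\[
\|\bs t(z)\|^2=\frac{\{\tau(z)+z\}^2-4\delta^2\tau(z)^2}
{\{\tau(z)+z\}^2-4\delta^2z^2}.
\]
\end{corollary}

In the same way, this gives Theorems 4.3 and 4.5 of \citet{Wani2026}. The number
called $z$ in their Theorem 4.3 is our $R$. The following example shows the main
step of the proof in numbers.

\begin{example}
Take three arms with fixed cluster sizes, $\delta=1/2$ and
$(r_0^{-1},r_1^{-1},r_2^{-1})=(0.32,0.02,0.03)$. Then $\kappa=C/m=1$, and Case 2
holds with $s=0$, $R=2$ and $T=0.49$. Choose $j=1$ or $j=2$ with probabilities
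$2/5$ and $3/5$, and set $y_0=1/3$ and $y_j=-2/3$. For any allocation, the
remaining mean can be placed so that $1/f=\frac89x_0+\frac59x_j$. The expectation
of this quantity is
\[
\frac{8x_0+2x_1+3x_2}{9}
=\frac1{900}\Bigl(\frac{16^2}{\pi_0}+\frac{2^2}{\pi_1}+\frac{3^2}{\pi_2}\Bigr)
\ge\frac{(16+2+3)^2}{900}=0.49,
\]
with equality only at $\bs\pi=(16,2,3)\tp/21$. Every other allocation thus has
an alternative with NCP below $m/0.49$.
\end{example}

\section{Summary and Discussion}

The four maximin theorems of \citet{Wani2026} are the instances $d\in\{1,2\}$,
$\kappa\in\{0,4\delta^2\}$ of Theorem~\ref{main}. Besides the common form, three
changes shorten the proof. First, the means of the arms outside the chosen pair
are allowed to move with the competing design. The reciprocal of the NCP is then
linear in the $x_\ell$, and optimality becomes the single inequality
\eqref{neyman}. Second, the identity \eqref{identity} replaces the Lagrange
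multipliers, the reduction to alternatives of range exactly $\delta$, and the
distinction between interior and boundary minima. Third, the gradient
\eqref{gradient} replaces the separate upper bounds for the expected NCP.

These steps also give two facts that the earlier proofs do not address: there is
no other MM-design, and there are no other LFDs. Since $d$ is arbitrary, the
theorem applies as well to trials with more levels of nesting. For instance, if a
cluster has $n_\ell$ subclusters of size $n'_\ell$, if $r_\ell^{-1}$ is a positive
linear combination of $1$, $1/n_\ell$ and $1/(n_\ell n'_\ell)$, and if the total
number of units at each level is fixed, then \eqref{x} holds with $d=3$. As in
\citet{Wani2026}, the power is asymptotic and the design variables are
continuous. Integer constraints and bounds on cluster sizes are not treated.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{main}}

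Two lemmas come first. One bounds the NCP by looking at two arms, and the other
shows that Case 2 is well defined. Put
$F(x,x')=x+x'-\kappa xx'/(x+x')$, which is positive for $x,x'>0$ because
$\kappa<4$. Note that $T=F(\tau,z)$.

\begin{lemma}\label{pair}
Fix a design, a vector $\bs y\in\Delta$ and arms $i,j$ with $D=|y_i-y_j|\ge1$.
Write $V_\ell=x_\ell g(y_\ell)$ and $c_{ij}=(V_jy_i+V_iy_j)/(V_i+V_j)$. Then
\[
f(\xi,\bs y)\ \ge\ \frac{D^2}{V_i+V_j}\ \ge\ \frac1{F(x_i,x_j)} .
\]
The first inequality is an equality exactly when $y_\ell=c_{ij}$ for all
$\ell\ne i,j$, and the minimum in \eqref{f} is then at $c=c_{ij}$. The second is
an equality exactly when $D=1$ and $\kappa(x_iy_i+x_jy_j)=0$.
\end{lemma}

\begin{proof}
The terms $i$ and $j$ of \eqref{f} add up to
$D^2/(V_i+V_j)+(V_i^{-1}+V_j^{-1})(c-c_{ij})^2$, and each other term is
nonnegative and vanishes only at $c=y_\ell$. This settles the first inequality.
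The second follows from the identity
\begin{equation}\label{identity}
D^2F(x_i,x_j)-(V_i+V_j)
=(D^2-1)(x_i+x_j)+\kappa\,\frac{(x_iy_i+x_jy_j)^2}{x_i+x_j},
\end{equation}
which holds because
$(x_i+x_j)(x_iy_i^2+x_jy_j^2)=x_ix_jD^2+(x_iy_i+x_jy_j)^2$.
\end{proof}

\begin{lemma}\label{rootlemma}
Let $e_s^2>1/2$. The coordinates of $\bs t(z)$ are positive and strictly
decreasing on $(\Lambda_s,\infty)$. Equation \eqref{root} has exactly one root in
$(\Lambda_s,\Lambda)$, and $\tau(z)>z$ at this root.
\end{lemma}

\begin{proof}
The first claim follows from
$\bs t(z)=\sum_{k\ge0}z^{-k-1}\bH_{ss}^k\bs h_s$. Hence $\tau(z)$ is positive and
decreasing, and $u(z)$ is positive and strictly increasing. Let $\bs b$ be a
positive eigenvector of $\bH_{ss}$ for $\Lambda_s$. Since
$\bs b\tp\bs t(z)=\bs b\tp\bs h_s/(z-\Lambda_s)$, we have
$\|\bs t(z)\|\to\infty$ as $z\downarrow\Lambda_s$.

With $\bs e_{-s}=(e_j)_{j\ne s}$, the equation $\bH\bs e=\Lambda\bs e$ reads
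\[
(\Lambda\mathbf I-\bH_{ss})\bs e_{-s}=e_s\bs h_s,\qquad
h_{ss}e_s+\bs h_s\tp\bs e_{-s}=\Lambda e_s .
\]
Multiplying the first relation by $\bs b\tp$ shows that $\Lambda>\Lambda_s$. Thus
$\bs t(\Lambda)=\bs e_{-s}/e_s$, which has norm less than one, and
$\tau(\Lambda)=\Lambda$, so $u(\Lambda)=1/2$.

On $(\Lambda_s,\Lambda]$ we therefore have $0<u(z)\le1/2$. There $g(u(z))$ is
nonincreasing and at least $g(1/2)>0$, while $g(1-u(z))$ is nondecreasing. So the
left side of \eqref{root} minus the right side decreases strictly and
continuously from $+\infty$ to $(\|\bs t(\Lambda)\|^2-1)g(1/2)<0$. It has one
zero, and at that zero $u(z)<1/2$, that is, $\tau(z)>z$.
\end{proof}

\begin{proof}[Proof of the theorem]
The vector $\bs v$ is positive, so $\xi^*$ is a design. By \eqref{x}, its values
of $x_\ell$ are $x^*_\ell=(\bH\bs v)_\ell/v_\ell$. By the definition of $\bs v$,
these all equal $z$, except that $x^*_s=\tau>z$ in Case 2.

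In Case 1 put $g_\ell=g(1/2)$ for all $\ell$. In Case 2 put $g_s=g(u)$ and
$g_j=g(1-u)$ for $j\ne s$. Then, for every $(i,j)\in\cE$,
\begin{equation}\label{active}
(x_i^*,x_j^*)=(\tau,z),\qquad (g_i,g_j)=\bigl(g(u),g(u-1)\bigr),\qquad
g_ix_i^*+g_jx_j^*=T .
\end{equation}
Moreover, there is a constant $\beta>0$ such that
\begin{equation}\label{balance}
\alpha_\ell\,g_\ell=\beta v_\ell^2\qquad(\ell\in\cS).
\end{equation}
In Case 1 take $\beta=2g(1/2)$. In Case 2 take $\beta=g(u)\ge g(1/2)$ and use
\eqref{root}. In particular every $g_\ell$ is positive, so the concave function
$g$ is positive on $[u-1,u]$. Any vector with $y_i=u$, $y_j=u-1$ and the other
coordinates in between thus belongs to $\Delta$.

\medskip\noindent\textbf{Part I: the worst case for $\xi^*$.}
Let $\bs y\in\Delta$ and choose two arms with $|y_i-y_j|\ge1$. If they form a
pair of $\cE$, then $F(x_i^*,x_j^*)=T$. Otherwise we are in Case 2, where
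$u<1/2$, and
\[
F(x_i^*,x_j^*)=F(z,z)=T-(\tau-z)(1-\kappa u/2)<T .
\]
By Lemma~\ref{pair}, $f(\xi^*,\bs y)\ge1/T$, with equality exactly when some
$(i,j)\in\cE$ satisfies
\[
|y_i-y_j|=1,\qquad\kappa(\tau y_i+zy_j)=0,\qquad
y_\ell=c_{ij}\quad(\ell\ne i,j).
\]
The first two conditions say that $(y_i,y_j)=\pm(u,u-1)$, up to a shift if
$\kappa=0$. For the plus sign,
$c_{ij}=\{zu\,g(1-u)-\tau(1-u)g(u)\}/T=(z-\tau)/T$, since the terms in $\kappa$
cancel. So the minimum is $1/T$, and the minimizers are the vectors listed in
(ii).

\medskip\noindent\textbf{Part II: every other design is worse.}
The numbers $\alpha_\ell$ lie in $(0,1]$ and sum to $2$. Cut $[0,2)$ into
half-open intervals of lengths $\alpha_0,\dots,\alpha_K$, take $U$ uniform on
$[0,1)$, and select the arms $I,J$ whose intervals contain $U$ and $U+1$. These
arms are distinct, and arm $\ell$ is selected with probability $\alpha_\ell$.
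Suitably ordered, they form a pair of $\cE$, because $\alpha_s=1$ in Case 2.

By the Cauchy--Schwarz inequality,
$\sum_\ell a_{k\ell}^2v_\ell^2/p_{k\ell}\ge(\bs a_k\tp\bs v)^2$, with equality
exactly when $\bs p_k=\bs p_k^*$. Summing over $k$ shows that $\xi^*$ is the only
minimizer of $\sum_\ell v_\ell^2x_\ell$. For $\xi\ne\xi^*$, \eqref{balance} and
\eqref{active} now give
\begin{equation}\label{neyman}
\mathbb E(g_Ix_I+g_Jx_J)=\beta\sum_\ell v_\ell^2x_\ell
>\beta\sum_\ell v_\ell^2x_\ell^*=\mathbb E(g_Ix_I^*+g_Jx_J^*)=T .
\end{equation}
Hence $g_ix_i+g_jx_j>T$ for some $(i,j)\in\cE$. Take $y_i=u$ and $y_j=u-1$, and
set the other coordinates equal to $c_{ij}$, computed under $\xi$. Then
$\bs y\in\Delta$, and Lemma~\ref{pair} gives
$f(\xi,\bs y)=1/(g_ix_i+g_jx_j)<1/T$. Together with Part I, this proves (i) and
(ii).

\medskip\noindent\textbf{Part III: the LFDs.}
Consider a distribution on the LFCs. Let $q_{ij}$ be the probability of the pair
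$(i,j)$, and $q_\ell$ the probability that the pair contains $\ell$. A change of
sign, or a shift when $\kappa=0$, does not affect $f$. The expectation of $f$ is
therefore $\Psi(\xi)=\sum_{(i,j)\in\cE}q_{ij}f(\xi,\bs y^{(ij)})$. Since
\[
\frac1{x_\ell}=\min\Bigl\{\sum_k\frac{\omega_k^2\,p_{k\ell}}{a_{k\ell}^2}:
\ \sum_k\omega_k=1\Bigr\},
\]
$f$ is a minimum of linear functions of $\xi$, and $\Psi$ is concave. It is also
smooth. So $\xi^*$ maximizes $\Psi$ if and only if, for each $k$, the derivative
$\partial\Psi/\partial p_{k\ell}$ at $\xi^*$ does not depend on $\ell$.

The sum in \eqref{f} is stationary in $c$ at its minimizer, so
$\partial f/\partial x_\ell=-(y_\ell-c)^2/\{x_\ell^2g(y_\ell)\}$ with that value
of $c$. At $(\xi^*,\bs y^{(ij)})$ we have $c=c_{ij}$, and $|y_\ell-c|$ equals
$x_\ell^*g_\ell/T$ for $\ell\in\{i,j\}$ and $0$ otherwise. The derivative is
accordingly $-g_\ell/T^2$ or $0$. Also
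$\partial x_\ell/\partial p_{k\ell}=-(\bs a_k\tp\bs v)^2/v_\ell^2$ at $\xi^*$.
By \eqref{balance},
\begin{equation}\label{gradient}
\frac{\partial\Psi}{\partial p_{k\ell}}(\xi^*)
=\frac{(\bs a_k\tp\bs v)^2}{T^2}\,\frac{q_\ell\,g_\ell}{v_\ell^2}
=\frac{\beta(\bs a_k\tp\bs v)^2}{T^2}\,\frac{q_\ell}{\alpha_\ell}.
\end{equation}
Both $(q_\ell)$ and $(\alpha_\ell)$ sum to $2$, so this is independent of $\ell$
exactly when $q_\ell=\alpha_\ell$ for all $\ell$. The random pair of Part II has
these inclusion probabilities, which proves (iii).
\end{proof}

\subsection*{Proof of the corollaries}

\begin{proof}
For fixed sizes, $\bH=\bs a\bs a\tp$ with $a_\ell^2=r_\ell^{-1}$, so
$e_\ell^2=r_\ell^{-1}/A$. This identifies the two cases and gives the formulas of
Case 1. In Case 2, $\tau=a_s\bs a\tp\bs v$ and $zv_j=a_j\bs a\tp\bs v$, so
$v_j=Ra_j/a_s$. The formulas for $\bs\pi$ and $\bs\alpha$ follow. Substituting
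$\|\bs t(z)\|^2=R^2A_sr_s$ and $u=1/(1+R)$ into \eqref{root} gives
\eqref{rootfixed}, whose left side is strictly increasing in $R>0$. This proves
Corollary~\ref{fixed}.

Corollary~\ref{joint} is part (i) of the theorem with $\pi_\ell=p_{1\ell}^*$ and
$n_\ell=\eta p_{2\ell}^*/p_{1\ell}^*$. For Corollary~\ref{cont}, put $\kappa=0$,
add $1/2-u$ to every coordinate of $\bs y^{(ij)}$ and multiply by $\delta$. The
root is unique on $(\Lambda_s,\infty)$ because $\|\bs t(z)\|$ is strictly
decreasing there, and the value of $R$ comes from \eqref{rootfixed}. For
Corollary~\ref{bin}, put $\kappa=4\delta^2$ and
$\theta_\ell=1/2+\delta y_\ell$, and divide \eqref{root} by $g(u(z))$, which is
positive on $(\Lambda_s,\Lambda)$.
\end{proof}

\end{document}
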